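# Near-perfect classification of functional data under phase variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two Gaussian populations of curves that differ in mean can be classified perfectly when a certain series diverges. That criterion relies on arbitrarily high frequencies, and so on exact alignment of the curves. We determine what replaces it when the mean of each curve undergoes an unobserved time warp of Hölder smoothness β. Let $D(r)$ be the $r$th partial sum of the series. For a mean whose fine structure is spread evenly in time, perfect classification against noise survives if and only if $\sum_r r^{-2}D(r)^2=\infty$ when $\beta<2$, and if and only if $\sup_r r^{-1/\beta}D(r)=\infty$ when $\beta>2$. Otherwise an arbitrarily small random warp makes the populations mutually absolutely continuous. For typical means the same condition is equivalent to exact registration of a single curve, and this settles the problem for two nonzero means. For Brownian noise, unrestricted warps and an arbitrary continuous mean, the transition occurs at variation index 4/3.

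**Keywords:** Curve registration, Gaussian process, martingale, mutual singularity, p-variation, time warping.

## 1 Introduction

We give necessary and sufficient conditions for perfect classification of curves that are not aligned in time. Delaigle and Hall (2012) showed that two Gaussian populations with a common covariance can be separated with vanishing error exactly when $D(r)=\sum_{j\le r}\theta_j^{-1}\langle\mu,\phi_j\rangle^2$ diverges. Here $\mu$ is the difference of the means, and $(\theta_j,\phi_j)$ are the eigenpairs of the covariance. Their classifier accumulates small differences over a great many components, and this requires each feature of $\mu$ to occur at the same instant in every curve. In most functional datasets the timing varies from curve to curve. An independent random time shift with a smooth density, however small, makes the population means smooth and the series convergent. This raises the question of whether near-perfect classification is an artefact of exact alignment.

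We show that it is not, but that the series must diverge quickly enough. There are two evident ways to deal with an unknown warp. One is to ignore phase and measure energy, which up to frequency $r$ incurs noise of order $r^{1/2}$. The other is to try every warp that can be resolved at frequency $r$, at a cost of order $r^{1/\beta}$. Our main result is that, for evenly spread means, no classifier succeeds where these two fail. In particular there is a transition at two derivatives. Warps with less smoothness are as harmful as complete randomisation of the Fourier phases.

For typical means there is a dichotomy. Either the warp can be recovered exactly from a single curve, after which the centroid classifier can be used, or a random warp conceals the mean entirely. A baseline shared by the two populations, which is irrelevant for aligned curves, can therefore decide whether perfect classification is possible.

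Work on perfect classification includes that of Berrendero et al. (2018), who identified it with singularity of Gaussian measures; Cuesta-Albertos and Dutta (2016) and Dai et al. (2017), who treated unequal covariances; and Wakayama and Imaizumi (2021), who studied rates. Phase variation is reviewed by Marron et al. (2015), and a model of the form used here was fitted by Rakêt et al. (2014). The closest theory is that of Lev et al. (2015). For rigid rotations and monotone coefficients they located the transition at $D(r)$ of order $\log r$, and for independent random signs they gave a fourth-power criterion. We know of no earlier exact criterion for an infinite-dimensional class of warps. Related work includes Shamov (2016) on random shifts of Gaussian measures, Candès et al. (2008) on detecting chirps, and Arias-Castro et al. (2008) on detecting paths.

Our proofs use the second moment method (Ingster and Suslina, 2003), paracomposition (Alinhac, 1986) and a tree bound of the kind familiar from cluster expansions (Kotecký and Preiss, 1986). Multiscale random changes of variable were used to control Fourier series by Kozma and Olevskii (1998). The estimation of a warp from local wavelet energy appears in Clerc and Mallat (2003).

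## 2 Model, theory and methodology

### 2.1 Model

We consider periodic curves, defined on $\mathbb T=\mathbb R/\mathbb Z$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathbb T)$. A curve from population $\Pi_y$, for $y=0$ or 1, has the form

$$X=\mu_y\circ h+Z. \tag{2.1}$$

The templates $\mu_0,\mu_1\in L_2$ are fixed. The warp $h$ is unobserved and independent of $Z$, a zero-mean Gaussian process with covariance $K$, eigenvalues $\theta_1\ge\theta_2\ge\cdots$ and eigenfunctions $\phi_j$.

Let $e_j(t)=e^{2\pi ijt}$, and let $K_0$ be the operator that multiplies $e_j$ by $(1+|2\pi j|^{2s})^{-1}$. We assume that

$$c_0K_0\le K\le c_0^{-1}K_0\quad\text{for some } s>\tfrac12 \text{ and } c_0>0. \tag{2.2}$$

Equivalently, the reproducing kernel space of $Z$ is the Sobolev space $H^s$. Periodic Matérn processes are examples, but stationarity is not required. Condition (2.2) implies that $\theta_j\asymp j^{-2s}$.

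Let $C^\beta$ be the periodic Hölder–Zygmund space, which is the Hölder space when $\beta$ is not an integer. Write $\mathcal H_{\beta,R}$ for the set of warps $h(t)=t+u(t)$ with $\|u\|_{C^\beta}\le R$ and $h'\ge1/R$, and put $\mathcal H_\beta=\bigcup_R\mathcal H_{\beta,R}$. Warps that differ by an integer define the same map of $\mathbb T$. Throughout sections 2 and 3 we assume (2.2) and

$$\beta>\max(1,s),\qquad \beta\ne2. \tag{2.3}$$

The first condition ensures that warping preserves $H^s$.

We say that classification is *perfect under* $\mathcal H_\beta$ if there is a sequence of classifiers for which both error probabilities tend to zero, for every $h\in\mathcal H_\beta$. The populations are then mutually singular, whatever the distribution of the warp. Hence a universally consistent rule, such as that of Biau et al. (2005), attains vanishing error from training samples alone.

### 2.2 The criterion

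Put $D_\mu(r)=\sum_{j\le r}\theta_j^{-1}\langle\mu,\phi_j\rangle^2$. We call $\mu$ *β-visible* if

$$\sum_{r\ge1}r^{-2}D_\mu(r)^2=\infty\quad(\text{when }\beta<2),\qquad\quad \sup_{r\ge1}\,r^{-1/\beta}D_\mu(r)=\infty\quad(\text{when }\beta>2). \tag{2.4}$$

We also use a ridged version of $D_f(2^k)$. For $k\ge0$ let

$$(f,g)_k=\sum_j\frac{\langle f,\phi_j\rangle\langle g,\phi_j\rangle}{\theta_j+2^{-2sk}},\qquad \kappa_k(f)=(f,f)_k .$$

Fix a smooth, even function $\psi\ge0$, supported on $\frac12\le|x|\le2$, with $\sum_{k\ge0}\psi(2^{-k}j)=1$ for integers $j\neq0$. The $k$th octave of $f$ is $f^{[k]}=\Psi_kf=\sum_j\psi(2^{-k}j)\hat f_je_j$, where the $\hat f_j$ are Fourier coefficients. Define

$$|f|_\ell=\sup_x\Big(\frac1\ell\int_x^{x+\ell}f^4\Big)^{1/4},\qquad \Lambda_k(\mu)=2^{2sk}\,\big|\mu^{[k]}\big|^2_{2^{-2k/3}} .$$

It is always true that $2^{2sk}\|\mu^{[k]}\|^2=O\{\kappa_k(\mu)\}$. We call $\mu$ *evenly spread* if also $\Lambda_k(\mu)=O\{\kappa_k(\mu)\}$. This prevents the energy of an octave from concentrating on a small part of the circle. It holds for zero, for lacunary Fourier series, and for almost all the templates of section 3.

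Proofs are given in the appendix.

**Theorem 2.1.** *If exactly one of $\mu_0$ and $\mu_1$ is β-visible, then classification is perfect under $\mathcal H_\beta$.*

**Theorem 2.2.** *Suppose that $\mu_0$ and $\mu_1$ are evenly spread, and that neither is β-visible. Then for each $\epsilon>0$ there is a random warp $h\in\mathcal H_\beta$, satisfying $|h(t)-t|+|h'(t)-1|\le\epsilon$ for all $t$, such that the distributions of*

$$\mu_0\circ h+Z,\qquad \mu_1\circ h+Z,\qquad Z$$

*are mutually absolutely continuous. In particular, the sum of the two error probabilities is bounded away from zero over all classifiers.*

Taking $\mu_0=0$, as Delaigle and Hall do, gives the following.

**Corollary 2.3.** *If $\mu_0=0$ and $\mu_1$ is evenly spread, then classification is perfect under $\mathcal H_\beta$ if and only if $\mu_1$ satisfies (2.4).*

The lower bound applies even to classifiers that know the templates, the covariance and the distribution of the warp. Like the criterion for aligned curves, (2.4) is unaffected by rescaling the noise.

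### 2.3 Classifiers

Suppose that $\mu_1$ is the visible template. The *energy classifier* assigns $X$ to $\Pi_1$ when $T_r>V_r^{3/4}$, where

$$T_r=\sum_{k\le r}2^{-k}\kappa_k(\mu_1)\{\kappa_k(X)-E\kappa_k(Z)\},\qquad V_r=\sum_{k\le r}2^{-k}\kappa_k(\mu_1)^2. \tag{2.5}$$

It is quadratic and makes no attempt to align the curve, yet it attains the boundary for $\beta<2$.

The *scan classifier* assigns $X$ to $\Pi_1$ for large values of

$$\max_{g\in\mathcal N}\ (X,\mu_1\circ g)_k\big/\kappa_k(\mu_1\circ g)^{1/2}, \tag{2.6}$$

where $\mathcal N$ is a net of warps with mesh of order $2^{-k}$. It covers the remaining cases when $\beta>2$.

## 3 Typical templates

### 3.1 Exact registration

Let $v$ be positive and regularly varying with index $-2\alpha-1$, where $\alpha>0$. Let $\gamma_j,\gamma_j'$ be independent standard normal variables, and put

$$\mu(t)=\sum_{j\ge1}\{2v(j)\}^{1/2}(\gamma_j\cos2\pi jt+\gamma_j'\sin2\pi jt). \tag{3.1}$$

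The template is drawn once, and is then fixed and known. The signal-to-noise ratio at frequency $j$ is of order $\rho_j=j^{2s}v(j)$.

We say that $\mu$ permits *exact registration* if there is a measurable map $\hat h$ such that $\hat h(\mu\circ h+Z)=h$ almost surely, for every $h\in\mathcal H_\beta$.

**Theorem 3.1.** *Almost every template (3.1) is evenly spread, and for almost every such template the following are equivalent:*

*(a) $\mu$ is β-visible;*

*(b) $\sum_j\rho_j^2=\infty$ when $\beta<2$, or $\sup_jj^{1-1/\beta}\rho_j=\infty$ when $\beta>2$;*

*(c) classification of $\mu$ against 0 is perfect under $\mathcal H_\beta$;*

*(d) $\mu$ permits exact registration.*

The condition $\sum_j\rho_j^2=\infty$ is the one that would apply if the signs of all the coefficients were unknown (Lev et al., 2015). Table 1 gives the boundaries for power laws.

*Table 1: Conditions for perfect classification against zero when $v(j)=j^{-2\alpha-1}$.*

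| Warps | Condition |
|---|---|
| None | $\alpha\le s$ |
| $\beta>2$ | $\alpha<s-1/(2\beta)$ |
| $\beta<2$ | $\alpha\le s-1/4$ |

### 3.2 Two nonzero templates

**Theorem 3.2.** *(a) Let each of $\mu_0$ and $\mu_1$ be generated by (3.1), with possibly different functions $v$ and arbitrary dependence between the two. With probability 1, classification is perfect under $\mathcal H_\beta$ if and only if at least one template is β-visible and*

$$\mu_1\circ h-\mu_0\circ g\notin H^s\quad\text{for all }h,g\in\mathcal H_\beta. \tag{3.2}$$

*(b) For almost every β-visible template $\mu_0$ generated by (3.1), the following holds. If $\mu_1=\mu_0+\nu$, where $\kappa_k(\nu)=o\{\kappa_k(\mu_0)\}$, then classification is perfect under $\mathcal H_\beta$ if and only if $D_\nu(r)\to\infty$.*

Thus a sufficiently rough common baseline restores the criterion of Delaigle and Hall exactly, however slowly their series diverges.

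## 4 Further theoretical properties

### 4.1 Unrestricted warps

For Brownian noise we can dispense with periodicity, with smoothness of the warp and with even spread. Let $W$ be Brownian motion on $[0,1]$, and let $\mu$ be continuous with $\mu(0)=0$. Let $\mathcal H$ be the set of continuous nondecreasing maps of $[0,1]$ onto itself. The variation index $p(\mu)$ is the infimum of those $p\ge1$ for which $\sum_i|\mu(t_{i+1})-\mu(t_i)|^p$ is bounded over all partitions.

**Theorem 4.1.** *(a) There is one classifier, not depending on $\mu$ or $h$, that separates $\mu\circ h+W$ from $W$ with zero error whenever $p(\mu)>4/3$ and $h\in\mathcal H$.*

*(b) If $p(\mu)<4/3$, then there is a random $h\in\mathcal H$, independent of $W$, for which the distribution of $\mu\circ h+W$ is equivalent to Wiener measure.*

Cheridito (2001) found the corresponding exponent 3/4 for the sum of a Brownian motion and an independent fractional Brownian motion. In Theorem 4.1 the shape is arbitrary and deterministic, and only its clock is random.

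### 4.2 Scope of the criterion

Even spread cannot be dropped from Theorem 2.2. Take $\mu(t)=|\sin\pi t|^a$, with $a$ not an integer and $0<a<s-\frac12$. Then $\kappa_k(\mu)\asymp2^{k(2s-2a-1)}$, so $\mu$ is not β-visible if $a$ is close to $s-\frac12$. However, $Z$ is Hölder continuous of every order below $s-\frac12$, and $\mu\circ h+Z$ is not. Classification is therefore perfect.

Two boundary cases remain open. At $\beta=2$, the nesting of the classes $\mathcal H_\beta$ shows that the critical growth exponent of $D(r)$ is 1/2, but we do not have an exact criterion. Theorem 4.1 does not decide the case $p(\mu)=4/3$.

## 5 Conclusion

Phase variation raises the requirement for perfect classification from divergence of $D(r)$ to growth at the rate $r^{1/\max(2,\beta)}$, in the exact sense of (2.4). For warps with fewer than two derivatives, a quadratic classifier that ignores alignment reaches the boundary. For smoother warps, searching over alignments extends the range of perfect classification. For typical templates the boundary is also that of exact registration.

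## A Appendix: Theoretical details

### A.1 Preliminaries

We use three standard facts about Gaussian measures (Bogachev, 1998).

- *Cameron–Martin theorem.* The laws of $f+Z$ and $Z$ are equivalent if $f\in H^s$.
- *Zero–one law.* Let $\mathcal Q$ be the group of finite rational combinations of the $\phi_j$. A Borel set that is invariant, up to null sets, under translations by $\mathcal Q$ has probability 0 or 1 under the law of $Z$.
- *Concentration.* A 1-Lipschitz function of independent standard normal variables deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.

We also use the fact that $\mathcal H_{\beta,R}$ has an $x$-net in the supremum norm with at most $\exp(Cx^{-1/\beta})$ elements (Giné and Nickl, 2016, section 4.3). Outside section A.3, constants may depend on $R$.

By (2.2),

$$\kappa_k(f)=\inf_g\big\{\|K^{-1/2}g\|^2+2^{2sk}\|f-g\|^2\big\}\asymp\sum_j\min(1+|j|,2^k)^{2s}|\hat f_j|^2. \tag{A.1}$$

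Composition with $h$ or $h^{-1}$ is bounded on $H^a$ for $0\le a\le s$, uniformly on $\mathcal H_{\beta,R}$. For $a\le1$ this follows by interpolation between $L_2$ and $H^1$. For $a>1$ it follows by induction from $(f\circ h)'=h'\cdot f'\circ h$, because Hölder functions of order greater than $a-1$ are multipliers of $H^{a-1}$. Hence

$$\kappa_k(f\circ h)\asymp\kappa_k(f),\quad\text{uniformly in } k,\ f \text{ and } h\in\mathcal H_{\beta,R}. \tag{A.2}$$

Since $cD_\mu(2^k)\le\kappa_k(\mu)\le C\sum_{l\ge k}2^{-2s(l-k)}D_\mu(2^l)$ and $2s>1$, condition (2.4) is equivalent to

$$\sum_k2^{-k}\kappa_k(\mu)^2=\infty\quad(\beta<2),\qquad\quad\sup_k2^{-k/\beta}\kappa_k(\mu)=\infty\quad(\beta>2). \tag{A.3}$$

For $M\le k$, split the Fourier series as $\mu=\mu^-+\mu^{\rm mid}+\mu^+$ at the frequencies $2^{k-M}$ and $2^{k+M}$. For $h,g\in\mathcal H_{\beta,R}$,

$$\begin{aligned}\kappa_k(\mu^\pm\circ h)&\le C\{\kappa_{k-M}(\mu)+2^{-2sM}\kappa_{k+M}(\mu)\},\\ \kappa_k(\mu^{\rm mid}\circ h-\mu^{\rm mid}\circ g)&\le C_M4^k\|h-g\|_\infty^2\,\kappa_k(\mu).\end{aligned} \tag{A.4}$$

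The first bound follows from (A.1) and (A.2). The second uses $\|f\circ h-f\circ g\|\le C\|h-g\|_\infty\|f'\|$, obtained by integrating along the segment from $g$ to $h$.

Finally, let $Q\ge0$ be a bounded operator, $X=f+Z$ and $\Gamma^2=\operatorname{tr}(KQKQ)$. Note that $\Gamma$ is increasing in both $K$ and $Q$. The statistic $T=\langle QX,X\rangle-\operatorname{tr}(QK)$ satisfies

$$ET=\langle Qf,f\rangle,\qquad \operatorname{var}T=2\Gamma^2+4\langle QKQf,f\rangle\le2\Gamma^2+4\Gamma\,ET. \tag{A.5}$$

### A.2 Proof of Theorem 2.1

Let $\mu_1$ be visible, and write $\kappa_k=\kappa_k(\mu_1)$. It suffices to find, for each $R$, a classifier with errors below $1/R$ on $\mathcal H_{\beta,R}$. In both ranges of $\beta$, (A.3) gives $\sum_k2^{-k}\kappa_k(\mu_0)^2<\infty$.

Suppose first that $V_r\to\infty$, as is always the case if $\beta<2$. Since $\sum_j\theta_j/(\theta_j+2^{-2sk})\le C2^k$, the statistic (2.5) has

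$$\Gamma^2\le C\sum_{k,l\le r}2^{-k-l}\kappa_k\kappa_l\,2^{\min(k,l)}\le CV_r .$$

By (A.2), its mean is at least $cV_r$ under $\Pi_1$. By (A.2) and the Cauchy–Schwarz inequality, its mean is at most $CV_r^{1/2}$ under $\Pi_0$. Chebyshev's inequality and (A.5) show that both errors are $O(V_r^{-1/2})$.

Otherwise $\beta>2$, $\kappa_k=O(2^{k/2})$, and $x_k=2^{-k/\beta}\kappa_k$ is unbounded. The function $d(k,l)=\max\{(l-k)/2,(k-l)/(2\beta)\}$ satisfies the triangle inequality. Given $k_0$, choose $k$ to maximise $x_k2^{-d(k_0,k)}$. Then $x_k\ge x_{k_0}$, and $x_l\le x_k2^{d(k,l)}$ for all $l$. We thus obtain a sequence of values of $k$ along which $x_k\to\infty$ and

$$\kappa_{k+M}\le2^M\kappa_k,\qquad\kappa_{k-M}\le2^{-M/(2\beta)}\kappa_k\qquad(M\le k).$$

In (A.4) take $M$ large and then $\eta$ small. Then $\kappa_k(\mu_1\circ h-\mu_1\circ g)/\kappa_k$ is as small as we wish whenever $\|h-g\|_\infty\le\eta2^{-k}$. Let $\mathcal N$ be an $\eta2^{-k}$-net of $\mathcal H_{\beta,R}$, with $\log|\mathcal N|=O(2^{k/\beta})$.

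Each term in (2.6) has Gaussian noise of variance at most 1, so the noise is uniformly $O_p(2^{k/(2\beta)})=o_p(\kappa_k^{1/2})$. Under $\Pi_0$ the means are at most $\kappa_k(\mu_0\circ h)^{1/2}=o(\kappa_k^{1/2})$. Under $\Pi_1$ the term nearest to $h$ has mean at least $c\kappa_k^{1/2}$, by (A.2). Thresholding at $c\kappa_k^{1/2}/2$ completes the proof. □

### A.3 Proof of Theorem 2.2

If $\beta<7/4$ we may replace it by $7/4$. This shrinks $\mathcal H_\beta$ and leaves (2.4) unchanged. By (A.3) it then suffices to prove the following.

**Proposition A.1.** *Assume (2.2), (2.3) and $\beta\ge7/4$. Suppose that $\Lambda_k=\max_y\Lambda_k(\mu_y)$ satisfies $\sum_k2^{-k}\Lambda_k^2<\infty$ if $\beta<2$, or $\Lambda_k\le C_\mu2^{k/\beta}$ if $\beta>2$. Then the conclusion of Theorem 2.2 holds.*

**Step 1: Construction of the warp.** Put

$$\ell_m=2^{-m},\qquad\delta_m=L\ell_m^\beta,\qquad\lambda_m=1/\delta_m .$$

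We take $L=1$ if $\beta<2$, and $L$ large if $\beta>2$. Given $L$, we take $m_0\ge3$ large, and in particular so large that $\delta_m\le\ell_m^{3/2}$ for $m\ge m_0$. Except in Step 2, constants $C$ do not depend on $L$ or $m_0$.

A *cell* $I$ of generation $m\ge m_0$ has a centre $t_I\in\ell_m\mathbb Z/\mathbb Z$. Its *plateau* and *support* are the arcs about $t_I$ of radii $2\ell_m$ and $3\ell_m$. Let $\varphi$ be smooth, equal to 1 on $[-2,2]$ and zero outside $[-3,3]$. Attach to each cell two variables $\xi_I,\zeta_I$, all independent, with a fixed $C^\infty$ density that vanishes outside $[-1,1]$. Define

$$h(t)=t+\sum_{m\ge m_0}u_m(t),\qquad u_m(t)=\delta_m\sum_{I\text{ of generation }m}\Big(\xi_I+\zeta_I\frac{t-t_I}{\ell_m}\Big)\varphi\Big(\frac{t-t_I}{\ell_m}\Big).$$

Since $\|u_m^{(i)}\|_\infty\le C_i\delta_m\ell_m^{-i}$ for all $i$, the sum belongs to $C^\beta$. It and its partial sums have $C^1$ norm at most $C\ell_{m_0}^{1/2}$, which we make smaller than $\min(\epsilon,\frac12)$.

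Next choose positive numbers $A_n$ such that $\Lambda_k\le A_n$ whenever $\lambda_n\le2^k<\lambda_{n+1}$, as follows.

- If $\beta>2$, take $A_n=2C_\mu L^{-1/\beta}2^n$.
- If $\beta<2$, take $A_n=\lambda_n^{1/2}b_n$, where $\sum_{n\ge0} b_n^2<\infty$. Replacing $b_n$ by $\sum_l2^{-|n-l|/8}b_l$, we may suppose that $2^{-1/8}\le b_{n+1}/b_n\le2^{1/8}$.

In both cases

$$2^{3/4}\le A_{n+1}/A_n\le2^{9/8}. \tag{A.6}$$

Put $\omega_n=\ell_nA_n$ and $a_n=A_n^{1/2}\lambda_n^{-s}$. By (A.6), $a_n$ decreases geometrically, while $a_n\lambda_n^{2s}$ grows by a factor of at least $2^{5/4}$ at each step. Our choices of $L$ and $m_0$ make $\sup_{n\ge m_0}\omega_n$ as small as we wish.

In this section write $|f|_n$ for $|f|_{\ell_n}$. Convolution with a kernel multiplies this norm by at most the $L_1$ norm of the kernel. Composition with a warp whose derivative lies in $[\frac12,2]$ multiplies it by at most a constant. Also

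$$\|f\|\le|f|_n,\qquad|f|_m\le2^{(m-n)_+/4}|f|_n. \tag{A.7}$$

Let $\mu$ be either template. For $n\ge m_0$, let $f_n$ be the sum of $\mu^{[k]}$ over $\lambda_n\le2^k<\lambda_{n+1}$. Then $\mu-\sum_nf_n$ is a trigonometric polynomial. Put $f_{n,i}=a_n^{-1}\lambda_n^{-i}f_n^{(i)}$, where negative $i$ denotes a primitive with mean zero. On the $k$th octave, differentiating $i$ times is convolution with a kernel of $L_1$ norm $O(2^{ki})$. Since also $\ell_n\ge\lambda_n^{-2/3}$,

$$|f_{n,i}|_n\le C_i\quad\text{for each integer }i. \tag{A.8}$$

**Step 2: Removing the finest part of the warp.** Define

$$h_n(t)=t+\sum_{m\ge m_0:\ \ell_m\ge\delta_n}u_m(t),\qquad S=\sum_{n\ge m_0}f_n\circ h_n .$$

Note that $h_n$ includes all generations up to $n$, and that $\|h_n^{(i)}\|_\infty\le C_i\lambda_n^{i-1}$ for $i\ge1$. We claim that $\mu\circ h-S\in H^s$ for every realisation.

Let $h_{(m)}$ be the partial sum of $h$ up to generation $m$. Then $f_n\circ h-f_n\circ h_n$ is the sum, over $2^m>\lambda_n$, of

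$$u_m\int_0^1f_n'\circ(h_{(m-1)}+xu_m)\,dx .$$

By (A.8) and the chain rule, the $i$th derivative of this term has $L_2$ norm $O(\delta_ma_n\lambda_n2^{mi})$. By interpolation its $H^s$ norm is $O(a_n\lambda_n2^{m(s-\beta)})$. As $\beta>s$, summing over $m$ gives $O(A_n^{1/2}\lambda_n^{1-\beta})$. This is summable in $n$, by (A.6) and the inequality $\beta(\beta-1)>9/16$.

The claim follows. By the Cameron–Martin theorem, applied conditionally on $h$, the laws of $\mu\circ h+Z$ and $S+Z$ are equivalent.

**Step 3: Reduction to an exponential moment.** Let $P_r$ be the Fejér operator, which multiplies $e_j$ by $(1-|j|/r)_+$. Fix any realisation $\tilde S$ of $S$, and put $Y=c_0^{-1}\langle S,K_0^{-1}P_r\tilde S\rangle$. We shall prove that

$$\sup_{r,\tilde S}Ee^Y<\infty. \tag{A.9}$$

To see that this suffices, let $Z_0$ be centred Gaussian with covariance $c_0K_0$. The likelihood ratio of $P_r^{1/2}S+Z_0$ with respect to $Z_0$ has second moment equal to the average of $Ee^Y$ over $\tilde S$. Hence, for bounded continuous $F$,

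$$|EF(P_r^{1/2}S+Z_0)|\le\text{const}\cdot\{EF(Z_0)^2\}^{1/2}.$$

Letting $r\to\infty$ shows that the law of $S+Z_0$ is absolutely continuous with respect to that of $Z_0$. Adding independent noise with covariance $K-c_0K_0$ gives the same for $S+Z$ and $Z$. Both of these laws are equivalent to their translates by elements of $\mathcal Q$. The set on which the density is positive is therefore invariant up to null sets, and the zero–one law gives equivalence.

We now write $Y$ in a local form. Fix a multiple $N$ of 4 with $N>2s+2$, and let $\mathcal M_n=1+\lambda_n^{-N}(d/dt)^N$. Then

$$Y=\sum_nA_n\langle g_n,F_n\rangle,\qquad F_n=\frac{\mathcal M_n(f_n\circ h_n)}{a_n},\qquad g_n=\frac{\mathcal M_n^{-1}K_0^{-1}P_r\tilde S}{c_0\,a_n\lambda_n^{2s}} .$$

For fixed $r$ the series converges uniformly in the cell variables, and the $g_n$ are not random. By the chain rule,

$$F_n(t)=\sum_{i=0}^Np_i(t)\,f_{n,i}\{h_n(t)\}, \tag{A.10}$$

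where each $p_i$ is a fixed polynomial in the bounded quantities $\lambda_n^{1-l}h_n^{(l)}(t)$, $1\le l\le N$. Put $U_n=\sum_{i=-2}^{N+1}|f_{n,i}\circ h_n|$. For every value of the cell variables, $|F_n|\le CU_n$ pointwise and $|U_n|_n\le C$.

The functions $1/(1+x^N)$ and $|x|^{2s}/(1+x^N)$ belong to $H^1(\mathbb R)$, and so are Fourier transforms of integrable functions. Therefore $\mathcal M_n^{-1}$ and $\lambda_n^{-2s}\mathcal M_n^{-1}K_0^{-1}$, like $P_r$, have kernels bounded in $L_1$. It follows that the $l$th summand $\tilde S_l$ of $\tilde S$ satisfies $|\tilde S_l|_l\le Ca_l$ and $|K_0^{-1}\tilde S_l|_l\le Ca_l\lambda_l^{2s}$. By (A.7),

$$|g_n|_n\le\frac{C}{a_n\lambda_n^{2s}}\Big(\sum_{l\le n}2^{(n-l)/4}a_l\lambda_l^{2s}+\lambda_n^{2s}\sum_{l>n}a_l\Big)\le C. \tag{A.11}$$

**Step 4: Size of the martingale increments.** Order the cells by generation, and arbitrarily within generations. Reveal their variables in that order. Let $\Delta_{I,n}(t)$ be the increment at $I$ of the martingale of conditional expectations of $F_n(t)$. Then

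$$Y-EY=\sum_IY_I,\qquad Y_I=\sum_nA_n\langle g_n,\Delta_{I,n}\rangle .$$

The value $F_n(t)$ depends only on cells whose supports contain $t$. Thus $\Delta_{I,n}$ vanishes outside the support of $I$. Moreover $Y_I$ depends only on $I$ and on earlier cells whose supports meet that of $I$.

Let $m_0\le k\le n$. Any arc of length $\ell_n$ lies in the plateau of a cell $J$ of generation $k$. On that arc the $p_i$ do not depend on $\xi_J$, and

$$f_{n,i}\circ h_n=(\lambda_n\delta_k)^{-1}\frac{\partial}{\partial\xi_J}(f_{n,i-1}\circ h_n).$$

Integrating by parts bounds the average of $F_n$ over $\xi_J$ by $C(\lambda_n\delta_k)^{-1}\int_{-1}^1U_n\,d\xi_J$. By Minkowski's inequality, any conditional expectation of $F_n$ that integrates out generation $k$ has $|\cdot|_n$ norm at most $C2^{-\beta(n-k)}$. Taking $k=m_0$, and using (A.6) and (A.11), we obtain

$$|EY|\le CA_{m_0}. \tag{A.12}$$

Now let $I$ have generation $m$. Then

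$$|\Delta_{I,n}|_n\le C2^{-\beta|n-m|}. \tag{A.13}$$

For $n>m$ this is the preceding bound with $k=m+1$. For $n\le m$, the increment vanishes unless $\ell_m\ge\delta_n$. In that case the derivative of $\lambda_n^{1-l}h_n^{(l)}(t)$ with respect to $\xi_I$ or $\zeta_I$ is $O(\lambda_n\delta_m)$, for $0\le l\le N$. By (A.10) the corresponding derivatives of $F_n$ are bounded by $C\lambda_n\delta_mU_n$. Integrating along a segment in $(\xi_I,\zeta_I)$ gives (A.13).

From (A.6), (A.7), (A.11) and (A.13),

$$|Y_I|\le C\ell_m\sum_nA_n2^{(m-n)_+/2-\beta|n-m|}\le C\omega_m. \tag{A.14}$$

**Step 5: Averaging over one coarser cell.** The sum of the squares of the bounds (A.14) may diverge. The key estimate is that a single coarser cell supplies further cancellation.

Let $m_0\le k<m$, and let $J$ be a cell of generation $k$ with $|t_J-t_I|\le\ell_k/2$. Its plateau contains the support of $I$. Write $E_J$ for expectation over $(\xi_J,\zeta_J)$ alone. We claim that, for all values of the other variables,

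$$E_JY_I^2\le C\omega_m^2(\ell_m/\ell_k)^{\beta-1}. \tag{A.15}$$

Fix $n$. We may suppose that $h_n$ includes generation $m$, and hence generation $k$, since otherwise $\Delta_{I,n}=0$. For $t\ne t'$ in the support of $I$, put

$$\mathcal D=\frac{\partial}{\partial\zeta_J}-\frac{t'-t_J}{\ell_k}\frac{\partial}{\partial\xi_J},\qquad\ell^*=\frac{\ell_k}{\lambda_n\delta_k}=\ell_m\Big(\frac{\ell_m}{\ell_k}\Big)^{\beta-1}2^{\beta(m-n)} .$$

Then $\mathcal Dh_n(t')=0$ and $\lambda_n\mathcal Dh_n(t)=(t-t')/\ell^*$. On the plateau, $\mathcal Dh_n'=\delta_k/\ell_k\le1$, and $\mathcal D$ annihilates the higher derivatives of $h_n$.

The product $\Delta_{I,n}(t)\Delta_{I,n}(t')$ is a signed combination of four averages of products $F_n(t)F_n^*(t')$. Here the two factors are evaluated at configurations that agree on all cells before $I$, and so on $J$. Expand both factors by (A.10), and write

$$f_{n,i}\{h_n(t)\}=\Big(\frac{\ell^*}{t-t'}\Big)^2\mathcal D^2f_{n,i-2}\{h_n(t)\}.$$

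Integrate by parts twice in $(\xi_J,\zeta_J)$. The polynomials and the density have bounded derivatives, and the oscillating factor at $t'$ is annihilated by $\mathcal D$. Hence

$$|E_JF_n(t)F_n^*(t')|\le C\Big(\frac{\ell^*}{t-t'}\Big)^2\iint_{[-1,1]^2}U_n(t)U_n^*(t')\,d\xi_J\,d\zeta_J. \tag{A.16}$$

By (A.7), (A.11) and (A.13), integrals over the support of $I$ satisfy, for every configuration,

$$\int(g_nU_n)^2\le C\ell_m2^{(m-n)_+},\qquad\int(g_n\Delta_{I,n})^2\le C\ell_m2^{(m-n)_+-2\beta|n-m|}.$$

Write $E_J\langle g_n,\Delta_{I,n}\rangle^2$ as a double integral in $(t,t')$, and split it at $|t-t'|=x$. Apply Young's convolution inequality to both parts, using (A.16) where $|t-t'|>x$. This gives

$$E_J\langle g_n,\Delta_{I,n}\rangle^2\le C\ell_m2^{(m-n)_+}\big(x\,2^{-2\beta|n-m|}+\ell^{*2}/x\big).$$

With $x=\ell^*2^{\beta|n-m|}$, the right-hand side is $C\ell_m^2(\ell_m/\ell_k)^{\beta-1}$ multiplied by $2^{m-n}$ if $n\le m$, and by $2^{-2\beta(n-m)}$ if $n>m$. By (A.6),

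$$\sum_{n\le m}A_n2^{(m-n)/2}+\sum_{n>m}A_n2^{-\beta(n-m)}\le CA_m .$$

Minkowski's inequality now yields (A.15).

**Step 6: Summing over trees.** By (A.14) we may suppose that $|Y_I|\le\frac12$. Let $q_I$ be four times the conditional variance of $Y_I$, given the earlier cells. Since $e^x\le1+x+x^2$ for $|x|\le1$, the partial products of $e^{2Y_I}/(1+q_I)$ form a supermartingale. The Cauchy–Schwarz inequality and Fatou's lemma give

$$\big(Ee^{Y-EY}\big)^2\le E\prod_I(1+q_I)=\sum_{\mathcal A}E\prod_{I\in\mathcal A}q_I, \tag{A.17}$$

where $\mathcal A$ ranges over finite sets of cells.

Introduce a root $o$ that precedes all cells. For a cell $I$ of generation $m$ and an earlier cell $I'$ of generation $m'$, put

$$d(I,I')=\max(|t_I-t_{I'}|,\ell_{m'}),\qquad d(I,o)=\ell_{m_0},\qquad w(I,\cdot)=C\omega_m^2\{\ell_m/d(I,\cdot)\}^{\beta-1},$$

with distances measured on the circle. For $I\in\mathcal A$, let its parent $I^*$ minimise $d(I,\cdot)$ over the root and the earlier members of $\mathcal A$. We show that

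$$E\prod_{I\in\mathcal A}q_I\le\prod_{I\in\mathcal A}w(I,I^*). \tag{A.18}$$

Let $I$ be the last member of $\mathcal A$, with generation $m$, and put $d=d(I,I^*)$. Choose $k$ such that $d/16<\ell_k\le d/8$, and note that $k>m_0$. If $k\ge m$, then $q_I\le w(I,I^*)$ by (A.14).

If $k<m$, take $J$ as in Step 5. No other factor $q_{I'}$ depends on $J$. Indeed, dependence would require that $\ell_{m'}\le\ell_k$ and $|t_J-t_{I'}|\le6\ell_k$, which would give $d(I,I')\le7\ell_k<d$. We may therefore integrate over $J$ first, and $E_Jq_I\le w(I,I^*)$ by (A.15). Induction on the size of $\mathcal A$ proves (A.18).

For a cell $I'$ of generation $m'$,

$$\sum_{I\text{ after }I'}w(I,I')\le C\sum_{m\ge m'}\omega_m^2\ell_m^{\beta-2}\int_0^1\max(x,\ell_{m'})^{1-\beta}\,dx. \tag{A.19}$$

It is here that the two ranges of $\beta$ separate.

- If $\beta>2$, the integral is $O(\ell_{m'}^{2-\beta})$ and $\omega_m=2C_\mu L^{-1/\beta}$. So (A.19) is at most $CL^{-2/\beta}$.
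- If $\beta<2$, the integral is bounded and $\omega_m^2\ell_m^{\beta-2}=b_m^2$. So (A.19) is at most $C\sum_{m\ge m_0}b_m^2$.

Choose $L$, and then $m_0$, so that (A.19) is at most $\frac14$. In both cases

$$w_o\equiv\sum_Iw(I,o)=C\ell_{m_0}^{1-\beta}\sum_m\omega_m^2\ell_m^{\beta-2}<\infty .$$

Each set $\mathcal A$ determines a distinct tree rooted at $o$, in which children come after their parents. Give a tree the product of its edge weights $w$. Restrict attention to a finite initial segment of the cells, and let $z_{I'}$ be the total weight of such trees rooted at $I'$, including the trivial tree. Then

$$z_{I'}\le\prod_{I\text{ after }I'}\{1+w(I,I')z_I\}.$$

Backward induction gives $z_{I'}\le e^{1/2}<2$ for every cell, and hence $z_o\le e^{2w_o}$. Letting the segment grow, we see that (A.17) is at most $e^{2w_o}$. Together with (A.12) this proves (A.9). The construction of $h$ is the same for both templates, so the proposition follows. □

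### A.4 Proofs of Theorems 3.1 and 3.2

**Size of the octaves.** Put $\sigma_k^2=2^kv(2^k)$ and $\tau_k=2^{2sk}\sigma_k^2=2^k\rho_{2^k}$. Almost surely the energy of $\mu$ at frequencies $2^k\le |j|<2^{k+1}$ is of exact order $\sigma_k^2$. By (A.1) and regular variation, $\kappa_k(\mu)\ge c\tau_k$ in all cases, and $\kappa_k(\mu)\asymp\tau_k$ if $\alpha<s$. If $\alpha\ge s$, then $\kappa_k(\mu)=O(2^{\epsilon k})$ for every $\epsilon>0$. So (a) and (b) of Theorem 3.1 are equivalent, and they imply that $\alpha<s$.

The normalised $L_4$ norm of $\mu^{[k]}$ on a fixed arc of length $2^{-2k/3}$ has mean $O(\sigma_k)$. Trigonometric polynomials of degree $O(2^k)$ satisfy $\|f\|_{L_4}\le C2^{k/4}\|f\|$. That norm is therefore a Lipschitz function of the variables $\gamma_j,\gamma_j'$, with constant $O(\sigma_k2^{-k/12})$. Concentration, a union bound over $O(2^{2k/3})$ covering arcs and the Borel–Cantelli lemma give $\Lambda_k(\mu)=O(\tau_k)$. Thus $\mu$ is evenly spread, and (a) is equivalent to (c) by Corollary 2.3.

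**A uniform law of large numbers.** Suppose that $\mu$ is visible. Put $G_k(h)=\sigma_k^{-1}(\mu\circ h)^{[k]}$ and $c_\psi=\int|x|^{-2\alpha-1}\psi(x)^2dx$. Write $\|\cdot\|_B$ for the $L_2$ norm on an arc $B$. Almost surely the following hold for all $R$, all $\epsilon>0$ and all arcs $B$ with rational endpoints, uniformly in $h,g\in\mathcal H_{\beta,R}$.

(i) $\limsup_k\sup\{\|G_k(h)-G_k(g)\|:\|h-g\|_\infty\le\eta2^{-k}\}\to0$ as $\eta\to0$.

(ii) $\|G_k(h)\|_B^2\to c_\psi\int_B(h')^{2\alpha}$.

(iii) $\|G_k(h)-G_k(g)\|_B^2\to c_\psi\int_B\{(h')^{2\alpha}+(g')^{2\alpha}\}$, for pairs whose circular distance is at least $\epsilon$ throughout $B$.

To prove this, note that $\|f^{[k]}\|^2\le C2^{-2sk}\kappa_k(f)$. By (A.4), the contributions of $\mu^\pm$ to $G_k(h)$ have squared norm at most $C(2^{-2M(s-\alpha)}+2^{-2M\alpha})$ for large $k$. The second part of (A.4) then gives (i). It remains to prove (ii) and (iii) with $\mu$ replaced by $\mu^{\rm mid}$, for each fixed large $M$.

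Let $\check\psi$ be the inverse Fourier transform of $\psi$. The derivatives $h'$ are equicontinuous, so uniformly in $t$, $h$ and $|j|\le2^{k+M}$,

$$(e_j\circ h)^{[k]}(t)=\int\check\psi(x)\,e_j\{h(t+2^{-k}x)\}\,dx=e_j\{h(t)\}\,\psi\{2^{-k}jh'(t)\}+o(1).$$

Therefore the expectation of $G_k(h)(t)\,G_k(g)(t)$ over the template is

$$2^{-k}\sum_{j\ne0}|2^{-k}j|^{-2\alpha-1}\,\psi\{2^{-k}jh'(t)\}\,\psi\{2^{-k}jg'(t)\}\,e_j\{h(t)-g(t)\}+o(1).$$

If $g=h$ this tends to $c_\psi h'(t)^{2\alpha}$. If $h(t)$ and $g(t)$ are at least $\epsilon$ apart it tends to zero, by summation by parts. So (ii) and (iii) hold in expectation.

The norms in question are Lipschitz in the Gaussian variables, with constant $O(2^{-k/2})$. A deviation of fixed size therefore has probability $O\{\exp(-c2^k)\}$. An $\eta2^{-k}$-net contains only $\exp\{O(2^{k/\beta})\}$ pairs. The Borel–Cantelli lemma gives (ii) and (iii) on the nets. They extend to all warps by (i), since uniform closeness within $\mathcal H_{\beta,R}$ implies closeness in $C^1$.

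**Registration.** Suppose that $h$ is known to lie in $\mathcal G\subset\mathcal H_{\beta,R}$. Let $\hat g$ minimise $\|\sigma_k^{-1}X^{[k]}-G_k(g)\|$ over an $\eta2^{-k}$-net $\mathcal N$ of $\mathcal G$. Each variable $\langle\sigma_k^{-1}Z^{[k]},G_k(g)\rangle$ has variance $O(1/\tau_k)$. Along any sequence for which $\log|\mathcal N|=o(\tau_k)$, it follows that

$$\|G_k(\hat g)-G_k(h)\|^2\le\min_{g\in\mathcal N}\|G_k(g)-G_k(h)\|^2+o_p(1).$$

By (i) the minimum is small when $\eta$ is small. Two warps that are $\epsilon$ apart at some point are $\epsilon/2$ apart on one of a fixed finite collection of arcs. So, by (iii), $h$ can be estimated with any prescribed accuracy and confidence, uniformly on $\mathcal G$.

If $\beta>2$ we take $\mathcal G=\mathcal H_{\beta,R}$, since $2^{-k/\beta}\tau_k$ is unbounded. Choose the $R$th estimator to have error below $2^{-R}$ with probability at least $1-2^{-R}$. Its limit as $R\to\infty$ registers $X$ exactly.

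If $\beta<2$, put $\pi_k=2^{-k}\tau_k^2$, so that $V=\sum_{k\le r}\pi_k\to\infty$ as $r\to\infty$. Apply (A.5) with $Q=\sum_{k\le r}\pi_k\sigma_k^{-2}\Psi_k1_B\Psi_k$, where $1_B$ denotes multiplication by the indicator of $B$. Replacing $1_B$ by 1, and $K$ by $c_0^{-1}K_0$, shows that

$$\Gamma^2\le C\sum_{k\le r}2^k\pi_k^2\tau_k^{-2}=CV .$$

By (ii), $T/V\to c_\psi\int_B(h')^{2\alpha}$ in probability, uniformly on each $\mathcal H_{\beta,R}$. Passing to a subsequence as before, we recover these integrals for all rational arcs, and hence $h'$, almost surely. This determines $h$ up to a rotation. The rotations form a set $\mathcal G$ with $\log|\mathcal N|=O(k)=o(\tau_k)$, and the least-squares argument recovers $h$. Thus (a) implies (d).

Given an exact registration map $\hat h$, redefine it to be the identity warp at every $x$ for which $\hat h(x+q)$ is not constant in $q\in\mathcal Q$. The new map is $\mathcal Q$-invariant, and is still exact by the Cameron–Martin theorem. By the zero–one law,

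$$\hat h(f+Z)\text{ is almost surely constant, for each }f\in L_2. \tag{A.20}$$

If $\mu$ were not visible, the nondegenerate random warp of section A.3 would make $\mu\circ h+Z$ equivalent to $Z$. Then (A.20) would force $h$ to be constant. So (d) implies (a), and Theorem 3.1 is proved.

**Two templates.** In Theorem 3.2(a), necessity follows from Theorem 2.2 and the Cameron–Martin theorem. If exactly one template is visible, sufficiency is Theorem 2.1.

If both are visible, let $\hat h_0$ and $\hat h_1$ be their invariant registration maps, and put $\hat\mu_y=\mu_y\circ\hat h_y(X)$. Given the population and the warp, both functions are almost surely nonrandom, by (A.20). The one with the correct label is the mean of $X$. The centroid classifier for these two means, projecting on $\sum_{j\le r}\theta_j^{-1}\langle\hat\mu_1-\hat\mu_0,\phi_j\rangle\phi_j$, therefore has error

$$1-\Phi\big\{\tfrac12D_{\hat\mu_1-\hat\mu_0}(r)^{1/2}\big\},$$

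where $\Phi$ is the standard normal distribution function. By (3.2) this tends to zero.

In part (b), adding $\nu$ changes $G_k(h)$ by $o(1)$, uniformly on $\mathcal H_{\beta,R}$. So $\mu_1$ also satisfies (i)–(iii) and permits exact registration, and perfect classification is again equivalent to (3.2). If $\mu_1\circ h-\mu_0\circ g\in H^s$, then $\|G_k(h)-G_k(g)\|\to0$, so $h=g$ by (iii), and hence $\nu\in H^s$. Conversely, $\nu\in H^s$ violates (3.2). □

### A.5 Proof of Theorem 4.1

(a) For the $i$th dyadic interval $[a,b]$ of length $2^{-k}$, put $f_{ki}=2^{k/2}\{2f(\frac{a+b}2)-f(a)-f(b)\}$. The $W_{ki}$ are independent standard normal variables. Let $T_k=2^{-k/2}\sum_i(X_{ki}^2-1)$, and assign $X$ to $\Pi_1$ if $T_k>k$ for infinitely many $k$. When $X=W$ we have $ET_k^2=2$, so this event has probability zero.

Now let $X=f+W$ with $f=\mu\circ h$, so that $p(f)=p(\mu)$. Put $m_k=2^{-k/2}\sum_if_{ki}^2$. The $k$th level of the Schauder expansion of $f$ consists of disjoint tents of heights $2^{-k/2-1}|f_{ki}|$. For $1\le p\le2$, its $p$-variation seminorm is at most

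$$C2^{-k/2}\Big(\sum_i|f_{ki}|^p\Big)^{1/p}\le C2^{k(1/p-3/4)}m_k^{1/2}.$$

If $m_k\le2k$ for all large $k$, these bounds would be summable for every $p\in(4/3,2]$, contradicting $p(\mu)>4/3$. So $m_k>2k$ along a subsequence. Since $ET_k=m_k$ and $\operatorname{var}T_k\le2+4m_k$, we have $P(T_k>k)\to1$ along it. Hence $T_k>k$ infinitely often, almost surely.

(b) Choose $p$ with $p(\mu)<p<4/3$. A continuous function of finite $p$-variation is a time change of a Hölder function of order $1/p$ (Friz and Victoir, 2010, chapter 5). Thus $(2/3)^{1/2}\mu=f\circ\chi$, where $\chi$ is an increasing homeomorphism of $[0,1]$ onto $[\frac14,\frac12]$ and $f$ is Hölder of order $1/p$. Extend $f$ continuously to $\mathbb T$, making it zero on $[-\frac18,\frac14]$, constant on $[\frac12,\frac34]$ and linear on $[\frac34,\frac78]$.

Let $Z$ be a Brownian bridge $W^0$ plus an independent standard normal constant. Then (2.2) holds with $s=1$. Also $\Lambda_k(f)=O(2^{2k(1-1/p)})$, so $\sum_k2^{-k}\Lambda_k(f)^2<\infty$. Proposition A.1, with $\beta=7/4$ and $\epsilon=1/12$, gives a random warp $g$ for which $f\circ g+Z$ is equivalent to $Z$.

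Subtract the value at 0, noting that $f\{g(0)\}=0$, and restrict to $[0,\frac23]$. On that interval $W^0$ is equivalent to $W$, so $f\circ g+W$ is equivalent to $W$. Finally put

$$h(t)=\chi^{-1}\big[\min\{\tfrac12,\max(\tfrac14,g(2t/3))\}\big].$$

Then $h\in\mathcal H$ and $\mu\{h(t)\}=(3/2)^{1/2}f\{g(2t/3)\}$. Brownian scaling completes the proof. □
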